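# Ratio Rule Mining from Nonnegative Multiple Source Streams in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio rules are leading eigenvectors computed from records of purchases. When records arrive in arbitrary order at several sources, accurate mining of even one eigenvector can require memory quadratic in the number $d$ of attributes. The known hard examples contain negative numbers, whereas amounts spent do not. We show that this difference removes the obstacle. Let $A=\sum xx^\top$ be the uncentered second moment matrix of nonnegative records, and let $\lambda$ be its largest eigenvalue. The records and their order are arbitrary, but do not depend on the miner's random bits. We give two one-pass summaries that can be merged in any pattern and need no assumption on eigengap, rank or sparsity. The first has $\tilde O(d/\varepsilon^2)$ words and, with high probability, approximates $A$ within $\varepsilon\lambda$ in spectral norm. The second has only $O(d\log d/\varepsilon)$ words and, with probability $3/4$, yields $\lambda$ within a factor $1\pm\varepsilon$ in polynomial time. For $\varepsilon$ below a constant, both sizes are optimal up to logarithmic factors, the first when $\varepsilon\ge d^{-1/4}$ and the second when $\varepsilon\ge1/d$. We also obtain the spectral radius of any nonnegatively weighted graph from one pass over its edges in $\tilde O(d/\varepsilon)$ words. Centered rules are covered when spending varies sufficiently among customers. Outliers are not treated.

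**Keywords:** Ratio Rule, Multiple Source Data Mining, Data Stream, Mergeable Summary, Perron Root.

## 1 Introduction

A ratio rule such as *bread : milk : butter = 3 : 2 : 1* describes how customers divide their spending. Such rules are obtained by eigen-system analysis (Korn, Labrinidis et al. 1998). Yan, Liu et al. asked how to mine them when the records are streams held by different sources. Their system mines local rules and then combines them heuristically, and they leave integration with a proof as future work. The underlying question is how little each source can retain if the global rules are to remain computable.

There are good answers under statistical assumptions. For independent samples these include streaming methods (Mitliagkas, Caramanis et al. 2013; Gu, Kumar et al. 2026) and distributed methods (Garber, Shamir et al. 2017; Fan, Wang et al. 2019). Random arrival order also helps (Kacham and Woodruff 2024). But branches of a company serve different customers, and their streams change with time.

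For arbitrary data the known answers are mostly negative. Frequent Directions (Ghashami, Liberty et al. 2016) guarantees error $\varepsilon\lambda$ with about $d\operatorname{tr}(A)/(\varepsilon\lambda)$ words, which can be quadratic in $d$. Price and Xun (2024) obtain near-linear memory on a single stream if the ratio of the two largest eigenvalues is at least of order $\log n\log d$, where $n$ is the number of records. They also prove two obstacles:

- Near-linear mergeable summaries require this ratio to be about $\sqrt d$.
- At a constant ratio, a small constant error requires $\Omega(d^2)$ bits.

These obstacles concern signed data. We determine, up to logarithmic factors, the memory needed for nonnegative data and the uncentered matrix $A$. For small $\varepsilon$ and input that does not depend on the random bits, the results are as follows.

| Task | Sufficient (words) | Necessary (bits) |
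|---|---|---|
| Find a unit $u$ with $u^\top Au\ge(1-\varepsilon)\lambda$ | $\tilde O(d/\varepsilon^2)$ | $\Omega(d/\varepsilon^2)$ if $\varepsilon\ge d^{-1/4}$ |
| Estimate $\lambda$ within a factor $1\pm\varepsilon$ | $O(d\log d/\varepsilon)$ | $\Omega(d/\varepsilon)$ if $\varepsilon\ge1/d$ |

The second upper bound is the main technical result. In the range $\varepsilon\ge d^{-1/4}$, its summary is too small by a factor of about $1/\varepsilon$ to identify any vector that nearly attains $\lambda$. It nevertheless determines $\lambda$.

Several earlier ideas are used or are close to ours.

- **Sampling.** The first summary uses row-sum sampling probabilities of the type in Achlioptas, Karnin et al. (2013) and Braverman, Krauthgamer et al. (2021). Our addition is a near-linear bound that survives arbitrary merging, without advance knowledge of the row sums.
- **Nonnegativity.** It was exploited for sampling matrix products by Cohen and Lewis (1999) and by Zadeh and Carlsson (2013). The spectral guarantee of the latter uses order $d^2/\varepsilon^2$ samples.
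- **Dependence on $1/\varepsilon$.** Sizes $\tilde O(d/\varepsilon)$ are known for a fixed cut of a graph (Andoni, Chen et al. 2016) and for the minimum cut (Ding, Garces et al. 2025). The latter uses the scarcity of nearly minimum cuts, while nearly optimal vectors can fill a subspace of large dimension.
- **Entry queries.** Recent eigenvector algorithms for bounded-entry matrices have additive error $\varepsilon d$ (Menand and Waingarten 2026; Bhattacharjee, Musco et al. 2026). Our errors are relative to $\lambda$.

Section 2 outlines the system, and Section 3 fixes the model. Sections 4 and 5 present the two summaries. Section 6 gives the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Overview of the Proposed System

Each record $x$ is broken into its pairwise products $x_ix_j$. A source keeps a small summary of the products it has seen. One merge operation serves both to add a new product and to integrate two sources. Eigen-system analysis is performed only at the end.

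There are two kinds of summary. The *rule summary* is a sparse matrix close to $A$. The *strength summary* estimates $\lambda$, which we call the strength of the first rule. It records large entries by counters and samples what the counters discard.

## 3 Background Knowledge

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $d\ge2$, $n$ | Numbers of attributes and records |
| $A=\sum_t x_tx_t^\top$ | Second moment matrix over all sources |
| $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ | Eigenvalues of $A$ |
| $\mathbf 1$, $e_i$ | All-ones vector and coordinate vectors |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $\vert\cdot\vert_1$ | Sum of the absolute values of all entries |
| $N$ | Number of nodes in the schedule |
| $\tilde O$ | Hides factors polylogarithmic in $d$ and $n$ |

### 3.1 Streams and Schedules

A *piece* is a matrix $w(e_ie_j^\top+e_je_i^\top)$ with $i\ne j$, or a matrix $we_ie_i^\top$, where $w>0$. For a nonnegative record $x$, the matrix $xx^\top$ is a sum of pieces. They can be generated one at a time.

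**Definition 1:** A *schedule* is a rooted binary tree whose leaves are the pieces. Each internal node computes its summary from the summaries of its two children.

A single stream is a schedule that adds one leaf at a time. Several sources reporting to a center, directly or through a hierarchy, also form a schedule. We make two hypotheses.

**H1:** All records are entrywise nonnegative.

**H2:** The records and the schedule are fixed independently of the miner's random bits.

A word holds one number or index.

### 3.2 Motivation and Problem Definition

Leading local rules can miss the global rule entirely. Suppose source $s$ has the matrix $2e_se_s^\top+e_0e_0^\top$. Its first rule is $e_s$. With three or more sources, the first global rule is $e_0$, which is orthogonal to all of them.

We therefore allow arbitrary summaries, and ask how small they can be. H1 helps because, without cancellation, the eigenvalue controls the total mass:

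$$\|A\mathbf 1\|\le\sqrt d\,\lambda,\qquad |A|_1=\mathbf 1^\top A\mathbf 1\le d\lambda. \tag{1}$$

## 4 Mining the Rules

### 4.1 The Rule Summary

The summary stores the diagonal exactly, together with the vector $r$ of off-diagonal row sums. It also stores a list of off-diagonal pieces with modified weights $\omega$. Given $\varepsilon,\delta\in(0,1)$, put

$$J=\lceil\log_2d\rceil,\qquad K=7J\varepsilon^{-2}\ln(4d/\delta).$$

**Table 2.** Rule summary

| Step | Action |
|---|---|
| Leaf | Initialize the diagonal and $r$. List an off-diagonal piece as $(i,j,\omega)$ with $\omega=w$. |
| Merge | Add the diagonals, add the vectors $r$, and concatenate the lists. Put $\mu=\Vert r\Vert/\sqrt d$. |
| Thin, after each merge | For each listed piece, put $\tau=\mu^2/(K\max\{\mu,r_i,r_j\})$. If $\omega<\tau$, independently set $\omega=\tau$ with probability $\omega/\tau$, and otherwise delete the piece. |
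| Output | $\tilde A$ is the stored diagonal plus $\sum\omega(e_ie_j^\top+e_je_i^\top)$. |

**Theorem 1:** Assume H1 and H2. With probability at least $1-\delta$, every list has at most $\max\{9dK,\log_2(2N/\delta)\}$ pieces after thinning, and

$$\|\tilde A-A\|\le\varepsilon\lambda .$$

Let $\tilde u_j$ be the $j$th unit eigenvector of $\tilde A$. On this event, Weyl's inequality gives

$$\tilde u_1^\top A\tilde u_1\ge(1-2\varepsilon)\lambda,\qquad \|A\tilde u_j-\lambda_j\tilde u_j\|\le2\varepsilon\lambda .$$

Hence, if $\lambda_j$ is separated from the other eigenvalues by $\gamma\lambda$, the sine of the angle between $\tilde u_j$ and the true $j$th rule is at most $2\varepsilon/\gamma$.

The number of sources does not enter the error. The reason is that the squares of the local scales $\mu$ sum to at most the square of the global scale. Local eigenvalues lack this property.

### 4.2 Centered Rules

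The original definition of ratio rules uses $\Sigma=A-n\bar x\bar x^\top$, where $\bar x$ is the mean record. Both $n$ and $\bar x$ can be maintained exactly.

**Corollary 1:** Suppose $\bar x\ne0$ and the standard deviation of the numbers $\langle x_t,\bar x\rangle$ is at least $1/\kappa$ times their mean. On the event of Theorem 1, $\tilde\Sigma=\tilde A-n\bar x\bar x^\top$ satisfies

$$\|\tilde\Sigma-\Sigma\|\le\varepsilon(1+\kappa^2)\|\Sigma\|.$$

**Proof:** The hypothesis says $\bar x^\top\Sigma\bar x\ge n\|\bar x\|^4/\kappa^2$. Thus $n\|\bar x\|^2\le\kappa^2\|\Sigma\|$, and $\lambda\le(1+\kappa^2)\|\Sigma\|$. □

Some such hypothesis is needed. Adding a large common offset makes signed data nonnegative without changing $\Sigma$.

## 5 Mining the Strength of the First Rule

### 5.1 The Strength Summary

Let $b$ be the least power of two with $b\ge2\varepsilon^{-1}\ln(16d)$, and let $m=3\cdot10^6d$. No constant has been optimized.

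The summary holds a matrix $F$ with at most $2db$ positive entries, a number $\sigma$, and $mb$ sample slots. Each slot contains an ordered pair $(i,j)$, and is unused while $\sigma=0$. The matrix $F$ is a mergeable Misra–Gries summary (Misra and Gries 1982; Agarwal, Cormode et al. 2013).

**Table 3.** Strength summary

| Step | Action |
|---|---|
| Leaf | Let $F$ be the piece and let $\sigma=0$. |
| Merge | Put $F=F_1+F_2$. Let $\zeta$ be its $(2db+1)$th largest entry, or $0$ if there is none. |
| Discard | Put $\Delta_{ij}=\min\{F_{ij},\zeta\}$. Replace $F$ by $F-\Delta$. Put $\sigma=\sigma_1+\sigma_2+\vert\Delta\vert_1$. |
| Sample | Fill each slot independently. With probabilities $\sigma_1/\sigma$ and $\sigma_2/\sigma$, copy that slot from the first or second child. Otherwise draw $(i,j)$ in proportion to $\Delta_{ij}$. |

### 5.2 Integration

At the root, divide the slots into $b$ groups of size $m$. Form the *layers*

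$$B_s=F+\frac{\sigma}{m}\sum_{(i,j)\in\text{group }s}e_ie_j^\top,\qquad s=1,\dots,b.$$

They are independent, nonnegative, unbiased estimates of $A$. We do not symmetrize them, because traversing a sample in both directions would introduce bias. The benefit of asymmetric noise was noted in another setting by Chen, Cheng et al. (2021).

Every product of distinct layers is an unbiased estimate of a power of $A$, as in spectral moment estimation (Kong and Valiant 2017). We will show that the average over all orders of the layers has small variance. That average has $b!$ terms, so we replace it by a recursion. For $S\subseteq\{1,\dots,b\}$ whose size is a power of two, define a random matrix $\Pi(S)$ as in Table 4.

**Table 4.** Integration

| Step | Action |
|---|---|
| $S=\{s\}$ | $\Pi(S)=B_s$. |
| $\vert S\vert>1$ | Draw four independent uniform ordered splits $(S_a,S_a')$ of $S$ into halves. Put $\Pi(S)=\frac14\sum_{a=1}^4\Pi(S_a)\Pi(S_a')$. Every recursive call uses fresh random bits. |
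| Output | $\hat\lambda=\big(\mathbf 1^\top\Pi(\{1,\dots,b\})\mathbf 1\big)^{1/b}$. |

**Theorem 2:** Assume H1 and H2, and let $0<\varepsilon<1$. The strength summary always has $O(d\log d/\varepsilon)$ words. With probability at least $13/16$,

$$(1-\varepsilon)\lambda\le\hat\lambda\le(1+\varepsilon)\lambda .$$

The output is computed with $O(db^4)$ arithmetic operations and $O(db)$ working words.

The median of $O(\log(1/\delta))$ independent copies has failure probability at most $\delta$.

### 5.3 Why the Variance Is Small

A second moment calculation follows two walks on the attributes. It gains a term whenever both walks use the same sampled entry. The next inequality bounds all such terms, however the leading eigenvectors are distributed and however small the eigengap is.

**Lemma 1:** Let $M$ be symmetric and entrywise nonnegative, with $\|M\|\le1$. For $\eta>0$, put $H=(1+\eta)I-M$. Every real symmetric $Y$ satisfies

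$$\sum_{i,j}\min\{M_{ij},\eta\}\,Y_{ii}Y_{jj}\le\frac{3}{2\eta}\operatorname{tr}(HYHY).$$

The bound $H\succeq\eta I$ alone would give a factor of order $\eta^{-2}$. The improvement to $\eta^{-1}$ is what produces a summary of size $d/\varepsilon$.

The method also applies beyond second moment matrices.

**Corollary 2:** Let $A$ be any sum of pieces, with pieces and schedule independent of the random bits. For example, $A$ may be the adjacency matrix of a nonnegatively weighted graph. With probability at least $3/4$, a mergeable one-pass summary of $O(d\log d/\varepsilon+d\log^2d+\log N)$ words gives its spectral radius within a factor $1\pm\varepsilon$.

## 6 Memory Lower Bounds

Consider two sources. The first sends one message to a center that sees all records of the second. Shared randomness is allowed. A lower bound for this message applies to every one-pass algorithm and every mergeable summary.

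**Theorem 3:** There is a constant $c>0$ for which the following statements hold, even for polynomially many records that are $0/1$ vectors with at most two ones.

(a) If $0<\varepsilon\le c$, estimating $\lambda$ within a factor $1\pm\varepsilon$ with probability $2/3$ requires $cd\min\{d,1/\varepsilon\}$ bits.

(b) If $d^{-1/4}\le\varepsilon\le c$, finding a unit $u$ with $u^\top Au\ge(1-\varepsilon)\lambda$ with probability $2/3$ requires $cd/\varepsilon^2$ bits.

To compare words with bits, suppose the amounts are integers, and that they, $n$ and $1/\varepsilon$ are polynomially bounded in $d$. The strength summary stores integers of $O(\log d)$ bits. In the rule summary we may round $\tau$ down to a power of two. This at most doubles the size bound and preserves the error proof. Its words then also have $O(\log d)$ bits. Thus Theorems 1 and 2 are optimal up to logarithmic factors in the stated ranges.

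## 7 Conclusion and Future Work

For nonnegative records, the uncentered ratio rules can be mined to spectral error $\varepsilon\lambda$ in one pass and near-linear memory. This holds for every fixed arrival order and division among sources. For $d^{-1/4}\le\varepsilon\le c$, finding the first rule costs about $d/\varepsilon^2$, while estimating its strength costs about $d/\varepsilon$.

Three questions remain. We do not know the exact cost of finding a rule when $\varepsilon<d^{-1/4}$. We have not treated records chosen in response to earlier outputs. Finally, weights computed from each record alone are compatible with both summaries, but the outlier weights of Yan, Liu et al. depend on the unknown rule and are not covered.

## References

Achlioptas, D., Z. Karnin, et al. (2013). Near-Optimal Entrywise Sampling for Data Matrices. NIPS.

Agarwal, P. K., G. Cormode, et al. (2013). "Mergeable Summaries." ACM Transactions on Database Systems 38(4).

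Andoni, A., J. Chen, et al. (2016). On Sketching Quadratic Forms. ITCS.

Bhattacharjee, R., C. Musco, et al. (2026). Sublinear Time Eigenvector Approximation via Column Sampling. arXiv:2608.00840.

Braverman, V., R. Krauthgamer, et al. (2021). Near-Optimal Entrywise Sampling of Numerically Sparse Matrices. COLT.

Chen, Y., C. Cheng, et al. (2021). "Asymmetry Helps: Eigenvalue and Eigenvector Analyses of Asymmetrically Perturbed Low-Rank Matrices." Annals of Statistics 49(1).

Cohen, E. and D. D. Lewis (1999). "Approximating Matrix Multiplication for Pattern Recognition Tasks." Journal of Algorithms 30(2).

Ding, M., A. Garces, et al. (2025). Space Complexity of Minimum Cut Problems in Single-Pass Streams. ITCS.

Fan, J., D. Wang, et al. (2019). "Distributed Estimation of Principal Eigenspaces." Annals of Statistics 47(6).

Garber, D., O. Shamir, et al. (2017). Communication-Efficient Algorithms for Distributed Stochastic Principal Component Analysis. ICML.

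Ghashami, M., E. Liberty, et al. (2016). "Frequent Directions: Simple and Deterministic Matrix Sketching." SIAM Journal on Computing 45(5).

Gu, A., S. Kumar, et al. (2026). Gap-Free Streaming PCA Beyond Rank-One Updates. arXiv:2609.26508.

Hoeffding, W. (1948). "A Class of Statistics with Asymptotically Normal Distribution." Annals of Mathematical Statistics 19(3).

Kacham, P. and D. P. Woodruff (2024). Approximating the Top Eigenvector in Random Order Streams. NeurIPS.

Kong, W. and G. Valiant (2017). "Spectrum Estimation from Samples." Annals of Statistics 45(5).

Korn, F., A. Labrinidis, et al. (1998). Ratio Rules: A New Paradigm for Fast, Quantifiable Data Mining. VLDB.

Menand, N. and E. Waingarten (2026). Locally Approximating the Top Eigenvector of Bounded Entry Matrices. arXiv:2607.08556.

Misra, J. and D. Gries (1982). "Finding Repeated Elements." Science of Computer Programming 2(2).

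Mitliagkas, I., C. Caramanis, et al. (2013). Memory Limited, Streaming PCA. NIPS.

Pisier, G. (1996). The Operator Hilbert Space OH, Complex Interpolation and Tensor Norms. Memoirs of the AMS 585.

Price, E. and Z. Xun (2024). Spectral Guarantees for Adversarial Streaming PCA. FOCS. arXiv:2408.10332.

Tropp, J. A. (2012). "User-Friendly Tail Bounds for Sums of Random Matrices." Foundations of Computational Mathematics 12(4).

Yan, J., N. Liu, Q. Yang, B. Zhang, Q. Cheng and Z. Chen. Ratio Rule Mining from Multiple Data Sources.

Zadeh, R. B. and G. Carlsson (2013). Dimension Independent Matrix Square using MapReduce. arXiv:1304.1467.

## Appendix

### Proof of Theorem 1

Write $r_\nu,\mu_\nu$ for the quantities at node $\nu$, and $r,\mu$ for those at the root. They are deterministic, and they do not decrease along a path to the root.

Let $A^\circ$ be the off-diagonal part of $A$. Since $0\le A^\circ\le A$ entrywise, we have $\mu\le\|A^\circ\|\le\lambda$. If $\mu=0$ the summary is exact, so assume $\mu>0$.

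Consider a collection of nodes, none an ancestor of another. Their vectors $r_\nu$ are nonnegative and sum to at most $r$. Therefore

$$\sum_\nu\mu_\nu^2\le\mu^2,\qquad \sum_\nu\mu_\nu\le|r|_1/\sqrt d\le\sqrt d\,\mu. \tag{2}$$

For an off-diagonal piece $q$ of weight $w_q$, let $\tau_q$ be the largest threshold on its path to the root. The survival probabilities telescope. The piece survives with probability $w_q/\max\{w_q,\tau_q\}$, and its weight is then $\max\{w_q,\tau_q\}$. Different pieces are independent. The same description holds at every intermediate node.

*Size.* At the root, the expected list length is at most

$$\sum_{i<j}A_{ij}\frac{K(\mu+r_i+r_j)}{\mu^2}
=\frac K{\mu^2}\Big(\frac{\mu|r|_1}2+\|r\|^2\Big)\le\frac32dK.$$

The same calculation applies at every internal node. A sum of independent indicators exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. A union bound proves the size claim with failure probability at most $\delta/2$.

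*Variance.* The error in the weight of $q$ has mean zero and variance at most $w_q\tau_q$. Its absolute value is at most $\tau_q\le\mu/K$. Fix a row $i$. We claim that

$$\sum_{q\text{ incident to }i}w_q\tau_q\le(1+2J)\mu^2/K. \tag{3}$$

Put $\beta_k=2^k\mu/\sqrt d$ for $0\le k\le J$, so that $\beta_J\ge r_i$. For each incident piece, choose a node $\nu(q)$ at which $\tau_q$ is attained. Assign $q$ to the least $k$ with $r_{\nu(q),i}\le\beta_k$.

Let $\mathcal N_k$ be the set of maximal nodes satisfying $r_{\nu,i}\le\beta_k$. No member is an ancestor of another. For each piece of class $k$, the node $\nu(q)$ equals or lies below one member $\nu$.

For $k\ge1$, such a piece has $\tau_q\le\mu_\nu^2/(K\beta_{k-1})$. By (2), its class contributes at most

$$\sum_{\nu\in\mathcal N_k}\beta_k\frac{\mu_\nu^2}{K\beta_{k-1}}\le\frac{2\mu^2}K.$$

For $k=0$ we use $\tau_q\le\mu_\nu/K$. This class contributes at most $\beta_0\sum_\nu\mu_\nu/K\le\mu^2/K$. This proves (3).

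*Conclusion.* The matrix Bernstein inequality (Tropp 2012) concerns independent centered symmetric $d\times d$ matrices $X_q$ with $\|X_q\|\le\rho$ and $\|\sum\mathbb EX_q^2\|\le V$. It states that

$$\Pr\Big\{\Big\|\sum X_q\Big\|\ge t\Big\}\le2d\exp\Big(-\frac{t^2/2}{V+\rho t/3}\Big).$$

We have $(e_ie_j^\top+e_je_i^\top)^2=e_ie_i^\top+e_je_j^\top$, so (3) supplies $V$. Take $\rho=\mu/K$ and $t=\varepsilon\mu$. The probability is at most $2d\exp(-3\varepsilon^2K/(20J))\le\delta/2$. □

### Proof of Lemma 1

Choose a strictly positive vector $v$ with $Mv\le v$, by taking a Perron vector on each connected component. For each unordered pair $e=\{i,j\}$ with $i<j$, put

$$g_e=\sqrt{v_j/v_i}\;e_i-\sqrt{v_i/v_j}\;e_j,\qquad L=\sum_eM_{ij}g_eg_e^\top .$$

This is the usual ground state transformation. The matrices $L$ and $I-M$ agree off the diagonal, and

$$L_{ii}=\sum_{j\ne i}M_{ij}v_j/v_i\le1-M_{ii}.$$

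Hence $0\preceq L\preceq I-M$, and $H\otimes H\succeq(\eta I+L)\otimes(\eta I+L)$. It follows that

$$\operatorname{tr}(HYHY)\ge\eta^2\|Y\|_F^2+2\eta\operatorname{tr}(YLY)+\operatorname{tr}(LYLY). \tag{4}$$

Expanding $L$, and retaining only equal pairs in the second trace, gives

$$\operatorname{tr}(YLY)=\sum_eM_{ij}\|Yg_e\|^2,\qquad
\operatorname{tr}(LYLY)\ge\sum_eM_{ij}^2(g_e^\top Yg_e)^2. \tag{5}$$

The two coefficients of $g_e$ have product $-1$. Direct multiplication therefore gives

$$Y_{ii}Y_{jj}=Y_{ij}^2+Y_{ij}\,g_e^\top Yg_e-(Yg_e)_i(Yg_e)_j. \tag{6}$$

The ratios $v_i/v_j$ may be arbitrarily large, but they occur in (6) only through $g_e$.

Multiply (6) by $2\min\{M_{ij},\eta\}$, sum over $e$, and add the diagonal terms. There are three contributions.

- The terms $Y_{ij}^2$, including the diagonal, contribute at most $\eta\|Y\|_F^2$.
- We have $2M_{ij}|Y_{ij}\,g_e^\top Yg_e|\le\eta Y_{ij}^2+\eta^{-1}M_{ij}^2(g_e^\top Yg_e)^2$. By (5), the middle terms contribute at most $\frac\eta2\|Y\|_F^2+\eta^{-1}\operatorname{tr}(LYLY)$.
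- We have $2|(Yg_e)_i(Yg_e)_j|\le\|Yg_e\|^2$. The last terms therefore contribute at most $\operatorname{tr}(YLY)$.

The total is at most $3/(2\eta)$ times the right side of (4). □

### Preliminaries for Theorem 2

The case $A=0$ is trivial. The algorithm is homogeneous, so normalize $\lambda=1$ and write $M=A$. The spectrum of $M$ lies in $[0,1]$.

Let $R=M-F$ at the root. This is the sum of all discarded matrices $\Delta$, and it is deterministic. A merge discards at most $\zeta$ from each entry and at least $(2db+1)\zeta$ in total. By (1),

$$0\le R_{ij}\le\min\{M_{ij},1/(2b)\},\qquad \sigma=|R|_1\le d. \tag{7}$$

If $\sigma=0$, all layers equal $M$. Otherwise, induction over the schedule shows that the slots are independent with distribution $R/\sigma$. In both cases $B_s=M+E_s$, where the $E_s$ are independent, identically distributed and centered.

For a random complex matrix $X$, define

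$$\|X\|_{\rm oh}^2=\sup_{P,Q}\mathbb E\|P^{1/2}XQ^{1/2}\|_F^2
=\sup_{P,Q}\mathbb E\operatorname{tr}(PXQX^*).$$

The supremum is over deterministic Hermitian positive semidefinite $P,Q$ of Frobenius norm at most one. This is the operator Hilbert space norm of Pisier (1996). We need five elementary properties.

- **(N1)** The triangle inequality holds, since this is a supremum of seminorms.
- **(N2)** A deterministic $X$ satisfies $\|X\|_{\rm oh}\le\|X\|$.
- **(N3)** Independent $X,X'$ satisfy $\|XX'\|_{\rm oh}\le\|X\|_{\rm oh}\|X'\|_{\rm oh}$. Indeed, $\mathbb E[X'QX'^*]$ is positive semidefinite, with Frobenius norm at most $\|X'\|_{\rm oh}^2$.
- **(N4)** If entries of different summands are orthogonal in $L^2$, then $\|\sum X_a\|_{\rm oh}^2\le\sum\|X_a\|_{\rm oh}^2$.
- **(N5)** For a real unit vector $u$, we have $\mathbb E|u^\top Xu|^2\le\|X\|_{\rm oh}^2$. To see this, take $P=Q=uu^\top$.

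**Lemma 2:** Put $\theta=3d/m=10^{-6}$. If $\eta\ge1/(2b)$ and $H=(1+\eta)I-M$, then

$$\|H^{-1/2}E_sH^{-1/2}\|_{\rm oh}^2\le\theta/\eta .$$

**Proof:** Fix admissible $P,Q$. Put

$$Y'=H^{-1/2}(\operatorname{Re}P)H^{-1/2},\qquad Y=H^{-1/2}(\operatorname{Re}Q)H^{-1/2}.$$

Both are real symmetric with nonnegative diagonals. Bound the variance of each of the $m$ samples by its second moment, and use (7). This gives

$$\mathbb E\|P^{1/2}H^{-1/2}E_sH^{-1/2}Q^{1/2}\|_F^2
\le\frac\sigma m\sum_{i,j}R_{ij}Y'_{ii}Y_{jj}
\le\frac dm\sum_{i,j}\min\{M_{ij},\eta\}Y'_{ii}Y_{jj}.$$

By symmetry and nonnegativity, the last sum is at most half the left side of Lemma 1 evaluated at $Y+Y'$. Thus it is at most

$$\frac3{4\eta}\|\operatorname{Re}(P+Q)\|_F^2\le\frac3\eta.\qquad□$$

**Lemma 3:** For a nonempty $S\subseteq\{1,\dots,b\}$, let $U(S)$ be the average, over all orders, of the product of the layers indexed by $S$. Then $\|U(S)\|_{\rm oh}^2\le65/64$.

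**Proof:** Let $t=|S|$. For $1\le k\le t$, put

$$\Phi_k=\sum_{\substack{a_0,\dots,a_k\ge0\\a_0+\cdots+a_k=t-k}}M^{a_0}E_1M^{a_1}\cdots E_kM^{a_k}.$$

Expand every layer as $M+E_s$. Group the terms of $U(S)$ by the set of noise matrices they contain. This is the decomposition of Hoeffding (1948), and different groups are orthogonal.

The empty group is $M^t$. A group of size $k$ is $(t-k)!/t!$ times a sum of $k!$ matrices, each distributed as $\Phi_k$. By (N1), (N2) and (N4),

$$\|U(S)\|_{\rm oh}^2\le1+\sum_{k=1}^t\binom tk^{-1}\|\Phi_k\|_{\rm oh}^2. \tag{8}$$

Put $G(z)=(I-zM)^{-1}$. Then $\Phi_k$ is the coefficient of $z^{t-k}$ in

$$\Psi(z)=G(z)E_1G(z)\cdots E_kG(z).$$

Let $\gamma=k/(2t)$, which lies in $[1/(2b),1/2]$. Consider the circle $z=(1-\gamma)e^{\mathrm i\phi}$ with $|\phi|\le\pi$, and put $\eta=|1-z|$. Then $\eta\le2$. Also

$$\eta^2=\gamma^2+4(1-\gamma)\sin^2(\phi/2),\qquad\text{so}\qquad
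\eta\ge\max\{\gamma,|\phi|/\pi\}. \tag{9}$$

Let $\xi\in[0,1]$ be an eigenvalue of $M$. Since $\operatorname{Re}(1-z)\ge0$,

$$|1-z\xi|^2=|(1-\xi)+\xi(1-z)|^2\ge(1-\xi)^2+\xi^2\eta^2 .$$

Consequently

$$1+\eta-\xi\le\xi\eta+3(1-\xi)\le\sqrt{10}\,|1-z\xi|.$$

With $H=(1+\eta)I-M$, we can therefore write $G(z)=H^{-1/2}VH^{-1/2}$, where $\|V\|\le\sqrt{10}$.

Substitute this factorization into $\Psi(z)$. The two outer factors $H^{-1/2}$ each have norm at most $\eta^{-1/2}$. Lemma 2, (N2) and (N3) give

$$\|\Psi(z)\|_{\rm oh}\le10^{(k+1)/2}\,\theta^{k/2}\,\eta^{-1-k/2}.$$

By (9),

$$\frac1{2\pi}\int_{-\pi}^\pi\eta^{-1-k/2}\,d\phi
\le\int_0^\infty\max\{\gamma,y\}^{-1-k/2}\,dy\le3\gamma^{-k/2}.$$

Moreover $(1-\gamma)^{-(t-k)}\le e^{2\gamma t}=e^k$. Cauchy's coefficient formula and (N1) now yield

$$\|\Phi_k\|_{\rm oh}^2\le90\,(20e^2\theta\,t/k)^k\le90\,(148\theta)^k\binom tk .$$

Substitution in (8) gives

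$$\|U(S)\|_{\rm oh}^2\le1+90\sum_{k\ge1}(148\cdot10^{-6})^k<65/64.\qquad□$$

### Proof of Theorem 2

A uniform split, followed by uniform orders of its two halves, gives a uniform order. Hence, by induction, the conditional mean of $\Pi(S)$ given the layers is $U(S)$. In particular, $\mathbb E\Pi(S)=M^{|S|}$.

The distribution of $\Pi(S)$ depends only on $t=|S|$. Write $V_t=\|\Pi(S)\|_{\rm oh}^2$.

Given the layers, the four summands defining $\Pi(S)$ are independent and identically distributed, with mean $U(S)$. Thus, for admissible $P,Q$,

$$\mathbb E\|P^{1/2}\Pi(S)Q^{1/2}\|_F^2
=\tfrac34\,\mathbb E\|P^{1/2}U(S)Q^{1/2}\|_F^2
+\tfrac14\,\mathbb E\|P^{1/2}\Pi(S_1)\Pi(S_1')Q^{1/2}\|_F^2 .$$

Given only the split, the last two factors are independent, because they use disjoint layers and fresh random bits. Lemma 3 and (N3) imply

$$V_1\le\frac{65}{64},\qquad V_t\le\frac34\cdot\frac{65}{64}+\frac14V_{t/2}^2 .$$

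By induction, $V_t\le33/32$ at every level.

Let $\Pi=\Pi(\{1,\dots,b\})$, and let $u$ be a nonnegative unit eigenvector of $M$ with eigenvalue one. Then $u^\top\Pi u$ has mean one. By (N5), its variance is at most $1/32$. Chebyshev's inequality shows that it is at least $1/2$ with probability at least $7/8$.

The matrix $\Pi$ is entrywise nonnegative and $0\le u_i\le1$, so $\mathbf 1^\top\Pi\mathbf 1\ge u^\top\Pi u$. On the other hand,

$$\mathbb E\,\mathbf 1^\top\Pi\mathbf 1=\mathbf 1^\top M^b\mathbf 1\le d.$$

By Markov's inequality, $\mathbf 1^\top\Pi\mathbf 1\le16d$ with probability at least $15/16$. With probability at least $13/16$, therefore,

$$1-\varepsilon\le2^{-1/b}\le\hat\lambda\le(16d)^{1/b}\le1+\varepsilon .$$

The summary has $O(db)$ words. To compute $\Pi\mathbf 1$, apply the recursion to vectors. It makes $8^{\log_2b}=b^3$ multiplications by layers, each costing $O(db)$ operations. Each recursive matrix is applied only once, so its random choices need not be retained. The recursion stack fits in $O(db)$ words. □

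### Proof of Corollary 2

For a symmetric nonnegative matrix, the spectral radius equals $\lambda=\|A\|$. The proof of Theorem 1 does not use positive semidefiniteness. Run that summary independently, with accuracy $1/3$ and failure probability $1/100$. On success, $\Lambda=\frac32\|\tilde A\|$ lies in $[\lambda,2\lambda]$.

Run the strength summary with accuracy $\varepsilon/3$, and add $\Lambda I$ to every layer before integration. The mean layer is $A+\Lambda I$. It is entrywise nonnegative and positive semidefinite, with largest eigenvalue $\lambda+\Lambda\le3\lambda$.

After normalization, (7) still holds. Hence the proof of Theorem 2 applies. Subtracting $\Lambda$ from the output gives error at most $\varepsilon\lambda$, with probability at least $13/16-1/100>3/4$. □

### Proof of Theorem 3

We use the standard indexing bound. Suppose the sender has $p$ independent uniform symbols from an alphabet of size $q\ge2$. Suppose any requested symbol can be recovered from one message with probability $2/3$. Then the message has $\Omega(p\log q)$ bits. Indeed, Fano's inequality shows that it contains $\Omega(\log q)$ bits of information about each symbol, and for independent symbols the total is at least the sum.

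Let $G$ be the adjacency matrix of a graph of maximum degree at most $D$. Then $\|G\|\le D$. The first source can realize $DI+G$ as follows. It uses the record $e_i+e_j$ for each edge, and $D-\deg(i)$ copies of $e_i$ for each vertex.

The second source will add a multiple of a coordinate projection $P$, using repeated records $e_i$. For a unit vector $u$, write $y=Pu$ and $z=u-y$.

*(a)* Put $D=\min\{\lfloor d/2\rfloor,\lfloor1/(28\varepsilon)\rfloor\}$. Take $\lfloor d/(2D)\rfloor$ disjoint complete bipartite graphs $K_{D,D}$. They have at least $dD/4$ edges. The sender encodes one bit in the presence or absence of each edge.

To request the edge $\{i,j\}$, the second source adds $5DP$, where $P$ projects onto these two coordinates. Thus $A=DI+G+5DP$.

If the edge is present, the vector $(e_i+e_j)/\sqrt2$ shows that $\lambda\ge6D+1$.

If it is absent, then $PGP=0$ and $\|(I-P)GP\|\le\sqrt{2D}$. Hence

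$$u^\top Au\le D+5D\|y\|^2+2\sqrt{2D}\,\|y\|\|z\|+D\|z\|^2\le6D+\tfrac12.$$

The last step uses $2\sqrt{2D}\,\|y\|\|z\|\le\frac12\|y\|^2+4D\|z\|^2$.

Since $\varepsilon\le1/(28D)$, an estimate within a factor $1\pm\varepsilon$ distinguishes the two cases. The message has $\Omega(dD)$ bits.

*(b)* Choose a prime $D$ between $\frac12\cdot10^{-7}\varepsilon^{-2}$ and $10^{-7}\varepsilon^{-2}$. For small enough $c$ it exists and is as large a constant as needed. Also $2D^2\le d$.

Consider the incidence graph of the points and nonvertical lines of $\mathbb F_D^2$. It has $2D^2$ vertices and is $D$-regular. Two points lie on at most one common line. Take as many disjoint copies as fit among the $d$ coordinates. Together they contain at least $d/4$ lines.

Put $s=\lfloor D/2\rfloor$. There are at least $e^{s/8}$ subsets of size $s$ of a $D$-element set whose pairwise intersections are at most $3s/4$. This follows by greedy selection, since a uniform $s$-subset exceeds that intersection with a fixed one with probability at most $e^{-s/8}$.

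For each line $\ell$, the sender encodes one symbol by choosing such a subset $S_\ell$ of its points. It retains exactly the edges from $\ell$ to $S_\ell$.

To request this symbol, the second source adds $2DP$. Here $P$ projects onto the vertex $\ell$ and all $D$ points of that line. Thus $A=DI+G+2DP$.

The matrix $PGP$ is a star. Its only positive eigenvalue is $\sqrt s$, with eigenvector

$$\varphi=\frac1{\sqrt2}\Big(e_\ell+\frac{\mathbf 1_{S_\ell}}{\sqrt s}\Big).$$

In particular, $\lambda\ge3D+\sqrt s$.

Any other line contains at most one point of $\ell$. The nonzero columns of $(I-P)GP$ therefore have disjoint supports, each of size at most $D$. So $\|(I-P)GP\|\le\sqrt D$, and every unit $u$ satisfies

$$u^\top Au\le3D+\sqrt s\,\langle u,\varphi\rangle^2+2\sqrt D\,\|z\|-D\|z\|^2
\le3D+\sqrt s\,\langle u,\varphi\rangle^2+1 .$$

A successful output has $u^\top Au\ge3D+\sqrt s-4\varepsilon D$. Consequently

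$$\langle u,\varphi\rangle^2\ge1-\frac{1+4\varepsilon D}{\sqrt s}\ge0.99 .$$

Thus the line spanned by $u$ is within $6^\circ$ of $\varphi$. Vectors $\varphi$ for different symbols have inner product between $0$ and $7/8$, so their lines are more than $28^\circ$ apart. The output therefore determines $S_\ell$.

There are at least $d/4$ symbols, each from an alphabet of size $2^{\Omega(D)}$. The message has $\Omega(dD)=\Omega(d/\varepsilon^2)$ bits. □
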